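# On testing necessary efficiency of non-degenerate solutions up to a factor linear in the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multiobjective linear programs whose objective coefficients range over given intervals. A feasible point is necessarily efficient if it is efficient for every choice of the coefficients. Testing this is co-NP-complete even for non-degenerate basic solutions. We show that, for such solutions, one linear program of polynomial size decides the question up to a factor $O(s)$ in the widths of the intervals, where $s$ is the number of objectives. If the program is feasible, the point is necessarily efficient. If it is infeasible, the point is not necessarily efficient for intervals $O(s)$ times wider. The factor depends neither on the numbers of variables and constraints nor on the data. The classical sufficient condition has no such factor, even for two variables and two objectives. For an arbitrary feasible point with degree of degeneracy $\kappa$, the factor is $O((s+\sqrt\kappa)\log(s+\kappa+1))$. In the non-degenerate case the order $s$ is exact for our test, and no polynomial-time test achieves $s^{1-\varepsilon}$ unless P = NP.

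**Keywords:** *Multiobjective linear programming, interval matrix, necessarily efficient solution, tolerance analysis, plank theorem.*

## 1 Introduction

The objective coefficients of a practical decision problem are seldom known exactly, and often only lower and upper bounds are available. In multiobjective linear programming (MOLP) one then looks for *necessarily efficient* points, which are efficient for all coefficients within the bounds. The concept goes back to Bitran [6]; see also [18] and the survey [20].

Exact tests rely on implicit enumeration [6, 17]. Hladík [14, 15] proved that the problem is co-NP-complete for non-degenerate basic solutions, and also for degenerate solutions with a single objective. For this reason he proposed in [14] a sufficient condition, extending one of Bitran, and a separate necessary condition. The quantitative form of the question asks for the *tolerance* of a point, that is, how wide the intervals may be. Lower bounds on the tolerance were given in [12, 13], an exponential exact method and an NP-hardness proof in [16], and further conditions in [11]. As far as we know, none of the polynomial-time conditions comes with a bound on how much it can miss.

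We give a single linear system that serves as both a sufficient and an approximately necessary condition. Its solvability proves necessary efficiency (Theorem 1). Its unsolvability disproves necessary efficiency for intervals $\alpha$ times wider (Theorem 2, the main result). For a non-degenerate basic solution we have $\alpha=O(s)$, however large the problem is. In general, $\alpha$ depends only on $s$ and on the degree of degeneracy. The absolute constant in our bound is large, and we make no attempt to optimize it.

The classical condition looks for one vector of weights that works for all coefficients. We let the weights vary affinely, following the affine decision rules of Ben-Tal et al. [4]. For one objective this is a containment certificate of the type used by Sadraddini & Tedrake [23]. Classical guarantees for affine rules, such as those in [5], concern a fixed recourse matrix and grow with the size of the problem. Here the uncertain matrix multiplies the adjustable weights, and the set of dominating directions is not convex.

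The closest earlier results concern regularity of a square interval matrix of order $n$. Rump [22] showed that the standard sufficient condition is also necessary up to a factor $(3+2\sqrt2)n$. Zhang [26] reduced this to $n$ by applying Ball's plank theorem [2]. A direct use of Ball's theorem in our setting would also lose a factor of order $n$. To remove the dimension, we prove a plank theorem for $s$ weighted families of hyperplanes (Lemma 1) and combine it with a sparsification of the slack vector (Lemma 2).

Section 2 fixes the setting. Section 3 introduces the test, and Section 4 proves its guarantee and shows that the analysis is essentially tight. Section 5 draws the consequences for computational complexity.

We write $e$ for the all-ones vector, $e_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Absolute values and inequalities are entrywise, and $\succeq$ is the semidefinite order.

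## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $C\in\mathbb R^{s\times n}$, and consider the problem
$$\max\ Cx\quad\text{subject to}\quad Ax\le b .$$
We write $y\gneqq0$ if $y\ge0$ and $y\neq0$. A feasible point $x^*$ is *efficient* if no feasible $x$ satisfies $C(x-x^*)\gneqq0$.

Let $P$ index the constraints active at $x^*$, and let $A_P$ be the corresponding submatrix of $A$. The *degree of degeneracy* of $x^*$ is
$$\kappa:=|P|-\operatorname{rank}A_P .$$
A non-degenerate basic solution has $\kappa=0$.

Given a midpoint matrix $C^c$, a radius matrix $C^\Delta\ge0$ and $\delta\ge0$, put
$$\boldsymbol C_\delta:=[C^c-\delta C^\Delta,\ C^c+\delta C^\Delta].$$
The point $x^*$ is *necessarily efficient for* $\boldsymbol C_\delta$ if it is efficient for each $C\in\boldsymbol C_\delta$. By [14, Theorem 1], this holds if and only if the system
$$C^cx+\delta C^\Delta|x|\gneqq0,\qquad A_Px\le0 \tag{1}$$
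has no solution. If $x^*$ is efficient for $C^c$, its *tolerance* $\rho\in[0,\infty]$ is the supremum of all $\delta$ for which (1) has no solution.

We use three known facts.

**(F1)** (Lewis [19]; see also [10].) Let $G\in\mathbb R^{q\times N}$ have rank $q$. After multiplying $G$ from the left by a suitable nonsingular matrix, its columns have the form $\omega_iv_i$, where $\omega_i\ge0$, $\|v_i\|=1$ and $\sum_i\omega_iv_iv_i^T=I$. In particular, $\sum_i\omega_i=q$.

**(F2)** (Matrix Chernoff bound [25, Theorem 1.1].) Let $S$ be a sum of independent random positive semidefinite $q\times q$ matrices, each of spectral norm at most $1/t$, with $\mathbb ES=I$. Then $\frac12I\preceq S\preceq2I$ fails with probability at most $2q\exp(-t/8)$.

**(F3)** (Bernstein's inequality [7].) Let $X$ be a sum of independent centered random variables bounded by $M$ in absolute value, with $\operatorname{Var}X\le v$. Then $\Pr(|X|>x)\le2\exp\big(-x^2/(2v+2Mx/3)\big)$.

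## 3 Necessary efficiency: a sufficient condition

Consider the following system in the unknowns $u\in\mathbb R^{|P|}$, $\lambda\in\mathbb R^s$, $r\in\mathbb R^n$, $U\in\mathbb R^{|P|\times n}$ and $\Lambda\in\mathbb R^{s\times n}$:
$$
\begin{aligned}
&A_P^Tu=(C^c)^T\lambda,\qquad A_P^TU=(C^c)^T\Lambda+\operatorname{diag}(r),\\
&|U|e\le u,\qquad |\Lambda|e+e\le\lambda,\\
&\delta\big((C^\Delta)^T\lambda+|(C^\Delta)^T\Lambda|e\big)\le r .
\end{aligned}\tag{2}
$$
Absolute values occur only on the smaller sides of inequalities. Auxiliary variables therefore turn (2) into a linear system of polynomial size.

**Theorem 1 (sufficient condition).** *If (2) is solvable, then $x^*$ is necessarily efficient for $\boldsymbol C_\delta$.*

*Proof.* For $z\in[-1,1]^n$ put $u(z):=u+Uz$ and $\lambda(z):=\lambda+\Lambda z$. By (2) we have $u(z)\ge0$, $\lambda(z)\ge e$ and $\delta(C^\Delta)^T\lambda(z)\le r$. Whenever $A_Px\le0$,
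$$\lambda(z)^TC^cx+\sum_{j=1}^n r_jz_jx_j=u(z)^TA_Px\le0. \tag{3}$$
The choice $z=\operatorname{sgn}(x)$ gives $\lambda(z)^T(C^cx+\delta C^\Delta|x|)\le0$. Since $\lambda(z)>0$, the vector $x$ does not solve (1). ∎

**Remark 1.** Let $x^*$ be a non-degenerate basic solution and $D:=-(A_P^T)^{-1}$. Under the restriction $\Lambda=0$, system (2) reduces to
$$\big(D(C^c)^T+\delta|D|(C^\Delta)^T\big)\lambda\le0,\qquad\lambda\ge e .$$
This is the classical condition of [6] and [14, Theorem 2]. So for such points (2) succeeds whenever that condition does.

**Example 1.** The classical condition can lose an arbitrarily large factor. Let $\varepsilon>0$, $b=0$, $x^*=0$ and
$$A=\begin{pmatrix}\varepsilon&-1\\-\varepsilon&-1\end{pmatrix},\qquad C^c=\begin{pmatrix}1&-1\\-1&-1\end{pmatrix},\qquad C^\Delta=\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$
The smaller entry of $C^cx+\delta C^\Delta|x|$ is $(\delta-1)|x_1|-x_2$, so $\rho=1+\varepsilon$. If $\Lambda=0$, adding the inequalities (3) for $x=(\pm1,\varepsilon)^T$ and $z=(\pm1,0)^T$ yields $\delta\le\varepsilon$.

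In contrast, (2) is solvable for every $\delta<1$. With $t=1/(1-\delta)$, take $\lambda(z)=t(1-\delta z_1,\,1+\delta z_1)^T$, $u(z)=(t,t)^T$ and $r=(2\delta t,0)^T$.

## 4 Necessary efficiency: the converse

We now show that (2) fails only if $x^*$ loses efficiency for somewhat wider intervals. By duality, failure of (2) produces a symmetric set of directions on which each coordinate can be made large separately. We need one direction for which all $s$ entries of $C^\Delta|x|$ are large together.

For a matrix $F$ with rows $f_1^T,\dots,f_n^T$ and a polytope $Z=-Z$, define $w(Z)\in\mathbb R^n$ by
$$w_j(Z):=\max_{z\in Z}f_j^Tz .$$

Ball's theorem [2] gives the next lemma with $\beta=n$. Our bound does not involve $n$. The proof builds on Bang's maximization over sign vectors [3]. The associated piecewise translation is the "Bang map", which also appears in Bakaev & Polyanskii [1].

**Lemma 1.** *Let $Z=\{z\in\mathbb R^d\mid |a_i^Tz|\le1,\ i=1,\dots,N\}$ be bounded. Let $F\in\mathbb R^{n\times d}$, $\psi\in\mathbb R^n$, let $\Delta\in\mathbb R^{s\times n}$ be non-negative, and let $\ell\ge1$ be an integer. Then some $z\in Z$ satisfies*
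$$\beta\,\Delta|Fz+\psi|\ge\Delta w(Z),\qquad\text{where}\quad\beta:=404\,\ell s+23\,(2s)^{1/\ell}\sqrt{d\ln(8N)} .$$

*Proof.* Delete the indices $j$ with $f_j=0$, and then the zero rows of $\Delta$. This is harmless, since $\beta$ increases with $s$. If nothing remains, the claim is trivial. Put
$$\gamma:=202\,\ell,\qquad K:=8(2s)^{1/\ell},\qquad L:=8K^2\ln(8N).$$

*Step 1: choice of coordinates.* For $\tau\in\mathbb R^N$, $\tau\ge0$, such that $Q:=\sum_i\tau_ia_ia_i^T$ is nonsingular, define
$$M_k:=\sum_j\Delta_{kj}\sqrt{f_j^TQ^{-1}f_j},\qquad \Psi(\tau):=e^T\tau+8\gamma^2s\sum_{k=1}^s\ln M_k-L\ln\det Q .$$
Up to positive factors independent of $\tau$, we have $M_k\ge(e^T\tau)^{-1/2}$ and $\det Q\le(e^T\tau)^d$. Hence $e^T\tau$ is bounded on each sublevel set of $\Psi$, and consequently $\det Q$ is bounded away from zero there. So $\Psi$ has a minimizer $\tau$.

The derivative of $t\mapsto\Psi(t\tau)$ vanishes at $t=1$, which gives
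$$e^T\tau=4\gamma^2s^2+Ld\le\beta^2 .$$
Change coordinates so that $Q=I$, and put
$$\hat f_j:=\frac{f_j}{\|f_j\|},\qquad \phi_j(z):=\frac{f_j^Tz+\psi_j}{\|f_j\|},\qquad p_{kj}:=\frac{\Delta_{kj}\|f_j\|}{M_k}.$$
Each $p_k=(p_{kj})_j$ is a probability vector. The optimality condition $\partial\Psi/\partial\tau_i\ge0$ reads
$$4\gamma^2s\sum_{k,j}p_{kj}(a_i^T\hat f_j)^2+L\|a_i\|^2\le1 .$$
Since $\sum_{k,j}p_{kj}=s$, the Cauchy–Schwarz inequality yields
$$\gamma\sum_{k,j}p_{kj}|a_i^T\hat f_j|\le\tfrac12,\qquad\|a_i\|^2\le\tfrac1L\qquad(i=1,\dots,N). \tag{4}$$
Every $z\in Z$ satisfies $\|z\|^2=\sum_i\tau_i(a_i^Tz)^2\le\beta^2$, so $(\Delta w(Z))_k\le\beta M_k$. It therefore suffices to find $z\in Z$ with
$$\nu_k(z):=\sum_jp_{kj}|\phi_j(z)|\ge1\qquad(k=1,\dots,s).$$

*Step 2: a random point.* With suitable constants $h_\sigma$, we can write
$$V(z):=\gamma\sum_k\nu_k(z)=\max_{\sigma\in\{\pm1\}^n}(y_\sigma^Tz+h_\sigma),\qquad y_\sigma:=\gamma\sum_{k,j}p_{kj}\sigma_j\hat f_j .$$
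For $g\in\mathbb R^d$, let $\sigma(g)$ be the lexicographically first maximizer of $y_\sigma^Tg+h_\sigma+\frac12\|y_\sigma\|^2$, and put $z(g):=g+y_{\sigma(g)}$. Exchanging the maximizations over $z$ and $\sigma$ shows that
$$z(g)\ \text{ maximizes }\ V(z)-\tfrac12\|z-g\|^2\ \text{ over }\mathbb R^d. \tag{5}$$

Let $g$ be Gaussian with mean $0$ and covariance $K^2I$. By (4), $|a_i^Ty_\sigma|\le\frac12$ for all $\sigma$, and
$$\Pr\big(|a_i^Tg|>\tfrac12\big)\le2\exp\big(-L/(8K^2)\big)=\tfrac1{4N}.$$
Thus $\Pr(z(g)\notin Z)\le\frac14$.

Let $E$ be an $\ell$-dimensional subspace with orthogonal projector $\Pi_E$. We claim that each Borel set $Y\subseteq E$ satisfies
$$\Pr\big(\Pi_Ez(g)\in Y\big)\le\frac{\operatorname{vol}_\ell(Y)}{(\sqrt{2\pi}K)^\ell}. \tag{6}$$
The definition of $\sigma(\cdot)$ gives $(y_{\sigma(g)}-y_{\sigma(g')})^T(g-g')\ge0$. If $g-g'\in E$, it follows that
$$\big(\Pi_Ez(g)-\Pi_Ez(g')\big)^T(g-g')\ge\|g-g'\|^2.$$
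So on every translate of $E$ the map $g\mapsto\Pi_Ez(g)$ is injective. It is also a translation on each of finitely many Borel pieces. Hence the preimage of $Y$ in that translate has volume at most $\operatorname{vol}_\ell(Y)$. Conditioning on the component of $g$ orthogonal to $E$ proves (6).

*Step 3: each $k$ fails with probability at most $1/(2s)$.* Fix $k$ and distinguish two cases.

*Case A: some subspace $E$ with $\dim E<\ell$ satisfies $\sum_jp_{kj}\|\Pi_E\hat f_j\|\ge\frac18$.* Let $z=z(g)$. By (5), every $v$ satisfies
$$V(z+v)+V(z-v)-2V(z)\le\|v\|^2.$$
All summands of $V$ are convex, so the same inequality holds with $\gamma\nu_k$ in place of $V$. Since $|\phi_j(z+v)|+|\phi_j(z-v)|\ge2|\hat f_j^Tv|$, we obtain
$$\nu_k(z)\ge\sum_jp_{kj}|\hat f_j^Tv|-\frac{\|v\|^2}{2\gamma}.$$
Let $v$ be $t$ times a standard Gaussian vector in $E$, average over $v$, and optimize $t$. This gives
$$\nu_k(z)\ge\max_{t\ge0}\Big(\frac t8\sqrt{\frac2\pi}-\frac{t^2\ell}{2\gamma}\Big)=\frac{\gamma}{64\pi\ell}>1 .$$
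So in this case $k$ never fails.

*Case B: there is no such subspace.* Call a sequence $(j_1,\dots,j_\ell)$ *spread* if the projection of each $\hat f_{j_t}$ on the span of its predecessors has norm less than $\frac12$. Put $J(z):=\{j\mid|\phi_j(z)|\le2\}$.

Suppose that $\nu_k(z)<1$, and draw $j_1,\dots,j_\ell$ independently from $p_k$. By Markov's inequality, each new index lies in $J(z)$ with probability at least $\frac12$. By the same inequality and the assumption of Case B, it violates the projection condition with conditional probability at most $\frac14$. So with probability at least $4^{-\ell}$ the sequence is spread and contained in $J(z)$.

Now fix a spread sequence, and let $E$ be the span of its vectors. Each vector has distance at least $\sqrt3/2$ from the span of its predecessors. Therefore $\dim E=\ell$, and the set
$$\{y\in E\mid|\phi_{j_t}(y)|\le2,\ t=1,\dots,\ell\}$$
has volume at most $(8/\sqrt3)^\ell$. By (6), the sequence is contained in $J(z(g))$ with probability at most $(2/K)^\ell$. Fubini's theorem gives
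$$\Pr\big(\nu_k(z(g))<1\big)\le4^\ell(2/K)^\ell=\frac1{2s}.$$

The total failure probability is at most $\frac14+\frac12<1$, so a suitable $z$ exists. ∎

The next lemma removes the dependence on $d$ and $N$. Sampling by Lewis weights comes from the approximation of zonoids [8, 24, 10]. The use of a dual optimal solution is related to its analysis for $\ell_1$-regression [9, 21]. Here one sample has to serve arbitrarily many linear forms, but only on average.

**Lemma 2.** *Let $\mathcal L\subseteq\mathbb R^N$ be a subspace of codimension at most $q$, let $F\in\mathbb R^{n\times N}$, and let $\Delta\in\mathbb R^{s\times n}$ be non-negative. Put $h:=q+s+1$ and $Z(\zeta):=\{\theta\in\mathcal L\mid|\theta|\le\zeta\}$. Then there is $\zeta\ge0$ with $O(h\ln h)$ nonzero entries such that*
$$\zeta-e\in\mathcal L,\qquad 19\,\Delta w(Z(\zeta))\ge\Delta w(Z(e)).$$
*The implied constant is absolute.*

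*Proof.* We may assume that the codimension equals $q$. Write $\mathcal L=\ker G$ with $G$ as in (F1). If $q=0$, read $\omega_i=0$ and take all corrections $\eta$ below to be zero.

Adding an element of $\mathcal L^\perp$ to $f_j$ changes no $w_j(Z(\zeta))$. By linear programming duality we may thus assume that $\|f_j\|_1=w_j(Z(e))$. A maximizer $\theta^j\in Z(e)$ of $f_j^T\theta$ then satisfies $f_j\circ\theta^j=|f_j|$.

Put $W_k:=(\Delta w(Z(e)))_k$, discard the rows with $W_k=0$, and define the probability vectors
$$\chi^k:=\frac1{W_k}\sum_j\Delta_{kj}|f_j|\in\mathbb R^N .$$
Choose a positive probability vector $p$ with $hp_i\ge\omega_i+\sum_k\chi^k_i$ for all $i$. This is possible because the right-hand sides sum to at most $h-1$.

*Sampling.* Let $t\ge64$ be an integer and $R:=th$. Draw $i_1,\dots,i_R$ independently from $p$, and put
$$\xi:=\sum_{a=1}^R\frac{e_{i_a}}{Rp_{i_a}},\qquad S:=\sum_i\xi_i\omega_iv_iv_i^T .$$
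Let $(\xi',S')$ be an independent copy. We have $\mathbb E\xi=e$, and both $\omega_i/(Rp_i)$ and $\chi^k_i/(Rp_i)$ are at most $1/t$. Apply (F2) in dimensions $q$ and $1$. Except with probability $4h\exp(-t/8)$,
$$S,S'\succeq\tfrac12I,\qquad(\chi^k)^T\xi\ge\tfrac12,\qquad(\chi^k)^T\xi'\le2\quad\text{for all }k. \tag{7}$$

*Correction.* Call $\theta\in[-1,1]^N$ *correctable* if some $\eta$ satisfies
$$|\eta|\le\tfrac18\xi',\qquad G(\xi\circ\theta-\eta)=G\theta .$$
Fix $\theta$. Condition on any $\xi'$ with $S'\succeq\frac12I$, and on the value of any one of the draws $i_a$. We claim that $\theta$ fails to be correctable with conditional probability at most
$$\varepsilon_0:=2R\exp(-t/2100).$$

Put $y:=G(\xi\circ\theta-\theta)$ and $\eta_l:=\xi'_l\,v_l^T(S')^{-1}y$. Then $G\eta=y$. It remains to check $|v^Ty|\le\frac18$ for the at most $R$ vectors $v=(S')^{-1}v_l$ with $\xi'_l>0$. Each of these has $\|v\|\le2$, and
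$$v^Ty=\sum_{a=1}^R(X_a-\mathbb EX_a),\qquad X_a:=\frac{\theta_{i_a}\omega_{i_a}v^Tv_{i_a}}{Rp_{i_a}},$$
where the expectations are over $i_a$ drawn from $p$. We have $|X_a-\mathbb EX_a|\le4/t$ and
$$\sum_a\mathbb EX_a^2\le\frac1t\sum_i\omega_i(v^Tv_i)^2\le\frac4t .$$
The fixed draw contributes at most $4/t\le\frac1{16}$ in absolute value. By (F3), the remaining draws contribute more than $\frac1{16}$ with probability at most $2\exp(-t/2100)$. A union bound proves the claim.

*A good outcome.* Let $\mathcal B$ be the set of those $j$ for which $\theta^j$ is not correctable. If $S'\succeq\frac12I$ fails, put $\mathcal B:=\emptyset$. Expand $\xi$ as a sum over the draws and apply the claim to each term. This gives
$$\mathbb E\sum_{j\in\mathcal B}\Delta_{kj}|f_j|^T\xi\le\varepsilon_0\sum_j\Delta_{kj}\|f_j\|_1=\varepsilon_0W_k .$$
By Markov's inequality, except with probability $8s\varepsilon_0$,
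$$\sum_{j\in\mathcal B}\Delta_{kj}|f_j|^T\xi\le\tfrac18W_k\quad\text{for all }k. \tag{8}$$
We also require $e$ to be correctable, both as defined and with $\xi$ and $\xi'$ exchanged. The probability that one of these two requirements, (7) or (8) fails is at most
$$4h\exp(-t/8)+(8s+2)\varepsilon_0 .$$
This is less than $1$ for $t=\lceil c_0\ln h\rceil$ with a large absolute constant $c_0$. Fix an outcome in which nothing fails.

*Conclusion.* For $j\notin\mathcal B$, let $\eta^j$ be a correction of $\theta^j$. Since $G\theta^j=0$, the vector $\xi\circ\theta^j-\eta^j$ lies in $Z(\xi+\xi')$. Hence
$$w_j(Z(\xi+\xi'))\ge|f_j|^T\xi-\tfrac18|f_j|^T\xi' .$$
For $j\in\mathcal B$ we use $w_j\ge0$. By (7) and (8),
$$\big(\Delta w(Z(\xi+\xi'))\big)_k\ge\big(\tfrac12-\tfrac18-\tfrac14\big)W_k=\tfrac18W_k .$$
Finally, let $\eta$ and $\eta'$ be the two corrections of $e$, and put $\zeta:=\frac12(\xi-\eta+\xi'-\eta')$. Then $G\zeta=Ge$, the vector $\zeta$ has at most $2R$ nonzero entries, and $\zeta\ge\frac7{16}(\xi+\xi')$. Since $\frac7{128}>\frac1{19}$, the lemma follows. ∎

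**Theorem 2 (necessary condition).** *There is an absolute constant $c$ with the following property. Let $x^*$ be a feasible point with degree of degeneracy $\kappa$, let $\delta\ge0$, let $\ell\ge1$ be an integer, and put*
$$\alpha:=c\Big(\ell s+s^{1/\ell}\sqrt{s+\kappa}\,\ln(s+\kappa+1)\Big). \tag{9}$$
*If $x^*$ is necessarily efficient for $\boldsymbol C_{\alpha\delta}$, then (2) is solvable.*

*Proof.* Suppose that (2) is unsolvable. We construct a solution of (1) with $\alpha\delta$ in place of $\delta$.

*Duality.* Put
$$B:=\begin{pmatrix}-A_P\\C^c\end{pmatrix},\qquad\hat\Delta:=\begin{pmatrix}0\\C^\Delta\end{pmatrix},\qquad\iota:=\begin{pmatrix}0\\e\end{pmatrix}.$$
Consider the following system in $y,Y_1,\dots,Y_n\in\mathbb R^{|P|+s}$:
$$B^Ty=0,\qquad B^TY_j+2\delta(\hat\Delta^Ty)_j\,e_j=0\quad(j=1,\dots,n),\qquad\sum_j|Y_j|+\iota\le y .$$
A solution would give a solution of (2): split $y$ into $u$ and $\lambda$, split the matrix $(Y_1,\dots,Y_n)$ into $U$ and $\Lambda$, and put $r=2\delta(C^\Delta)^T\lambda$. The last line of (2) holds because $|\Lambda|e\le\lambda$. So this system is unsolvable too.

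Write each $Y_j$ as a difference of non-negative vectors and apply the Farkas lemma. We obtain multipliers $x,v^1,\dots,v^n\in\mathbb R^n$ and $\mu\ge0$ such that, with $\bar w_j:=v^j_j$,
$$\mu=Bx+2\delta\hat\Delta\bar w,\qquad|Bv^j|\le\mu\quad(j=1,\dots,n),\qquad\iota^T\mu>0. \tag{10}$$

*Passing to slacks.* Let $\mathcal I:=\{i\mid\mu_i>0\}$ and
$$X:=\{v\in\mathbb R^n\mid(Bv)_i=0\text{ for all }i\notin \mathcal I\}.$$
Define $\Theta\colon X\to\mathbb R^{\mathcal I}$ by $(\Theta v)_i:=(Bv)_i/\mu_i$, and let $\mathcal L:=\Theta(X)$. The range of $B$ has codimension $|P|+s-\operatorname{rank}B\le s+\kappa$. The space $\mathcal L$ arises by intersecting this range with a coordinate subspace and rescaling. So $\mathcal L$ has codimension at most $q:=s+\kappa$ in $\mathbb R^{\mathcal I}$.

Let $J$ be the set of those $j$ for which $v_j=0$ for all $v\in\ker B=\ker\Theta$. For $j\in J$ there is $f_j\in\mathbb R^{\mathcal I}$ with $v_j=f_j^T\Theta v$ for all $v\in X$. For $j\notin J$ put $f_j:=0$. By (10), $v^j\in X$ and $\Theta v^j\in Z(e)$. Therefore
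$$w_j(Z(e))\ge\bar w_j\qquad(j\in J). \tag{11}$$

*Rounding.* Take $\zeta$ from Lemma 2 with $\Delta=C^\Delta$, and choose $v^0\in X$ with $\Theta v^0=\zeta-e$. The vector $\zeta$ has $N=O(h\ln h)$ nonzero entries, where $h=2s+\kappa+1$. The vectors of $\mathcal L$ supported on these entries form a space of dimension $d\le N$. In this space, $Z(\zeta)$ is given by the $N$ inequalities $|\theta_i/\zeta_i|\le1$.

Apply Lemma 1 to $Z(\zeta)$, with $\psi_j:=2x_j+v^0_j$ for $j\in J$ and $\psi_j:=0$ otherwise. We get $\theta\in Z(\zeta)$ with
$$19\beta\,C^\Delta|F\theta+\psi|\ge C^\Delta w(Z(e)). \tag{12}$$
Choose $v\in X$ with $\Theta v=\theta$, and put $\hat x:=x+\frac12(v^0+v)$. For $j\in J$ we have $2\hat x_j=f_j^T\theta+\psi_j$.

The kernel of $B$ contains a vector that is nonzero in all coordinates outside $J$, because a real vector space is not a finite union of proper subspaces. By adding a large multiple of it to $v$, we may assume that $38\beta|\hat x_j|\ge\bar w_j$ for $j\notin J$. Together with (11) and (12), this gives
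$$38\beta\,C^\Delta|\hat x|\ge C^\Delta\bar w. \tag{13}$$

For $i\in \mathcal I$, the $i$-th entry of $B\hat x+2\delta\hat\Delta\bar w$ equals $\frac12\mu_i(1+\zeta_i+\theta_i)\ge\frac12\mu_i$. The other entries are zero. Since $\iota^T\mu>0$, we conclude that
$$A_P\hat x\le0,\qquad C^c\hat x+2\delta C^\Delta\bar w\gneqq0 .$$
By (13), $C^c\hat x+76\beta\delta\,C^\Delta|\hat x|\gneqq0$. Finally, $d\le N=O(h\ln h)$ implies $76\beta\le\alpha$ for a suitable absolute constant $c$. ∎

**Corollary 1.** *Theorem 2 holds with*

1. *$\alpha=O(s)$ if $\kappa\le s$, in particular for every non-degenerate basic solution;*
2. *$\alpha=O\big((s+\sqrt\kappa)\ln(s+\kappa+1)\big)$ for every feasible point.*

*Proof.* In (9), take $\ell=3$ and $\ell=\lceil\ln(2s)\rceil$, respectively. ∎

**Remark 2.** For very degenerate points one can skip Lemma 2 and use $\zeta=e$. Then $d\le n$ and $N\le m+s$, so Theorem 2 also holds with $\alpha=O\big(\ell s+s^{1/\ell}\sqrt{n\ln(m+s+1)}\big)$.

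The next two examples show that, for system (2), the first bound of Corollary 1 is exact up to a constant, and that the term $\sqrt\kappa$ in the second is needed.

**Example 2.** Let $n\ge3$ and $s=n+1$. Put $g_j(x):=x_{j-1}-2x_j+x_{j+1}$, and take the constraints
$$x_1\ge0,\qquad x_n\le0,\qquad g_j(x)\ge0\quad(1<j<n).$$
The point $x^*=0$ is a non-degenerate basic solution. The objectives are
$$x_n-x_1+[-1,1]\,x_k\quad(k=1,\dots,n)\qquad\text{and}\qquad-\sum_jg_j(x).$$
A solution of (1) must be an arithmetic progression with $x_1\ge0\ge x_n$ and $x_1>x_n$. One of its terms satisfies $|x_k|\le(x_1-x_n)/(2n-2)$. Hence $\rho\ge2(s-2)$.

Now let $\bar x_j:=(n-j)/(n-1)$, and add the inequalities (3) for $(x,z)=(\bar x,e)$ and $(x,z)=(\bar x-e,-e)$. This yields $e^Tr\le2\sum_{k\le n}\lambda_k$. Since $r_k\ge\delta\lambda_k$, system (2) is solvable only for $\delta\le2$. The loss is at least $s-2$.

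**Example 3.** Let $H$ be a Hadamard matrix of order $N$. In the variables $(y,t)\in\mathbb R^{N+1}$, take the constraints $\pm Hy\le te$ and the single objective $-t+\sum_j[-1,1]\,y_j$. At the origin, $\kappa=N-1$. Feasible points satisfy $\|y\|_1\le\sqrt N\|y\|=\|Hy\|\le\sqrt N\,t$, so $\rho\ge1/\sqrt N$.

In (2) we have $e^Tu=\lambda$. Since the entries of $A_P$ are $\pm1$, we also have $\delta\lambda\le r_j\le\|Ue_j\|_1$ for $j\le N$. Summing and using $|U|e\le u$ gives $\delta\le1/N$. The loss is at least $\sqrt{\kappa+1}$.

## 5 Complexity

Theorems 1 and 2 give an approximation algorithm for the tolerance.

**Theorem 3.** *Let the data be rational, let $x^*$ be efficient for $C^c$, and let $\alpha$ be as in Corollary 1. Then a number $\tilde\rho\in[0,\infty]$ with $\tilde\rho\le\rho\le2\alpha\tilde\rho$ can be computed in deterministic polynomial time. In particular, the tolerance of a non-degenerate basic solution can be approximated within $O(s)$, with $s$ being part of the input.*

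*Proof.* Let $\rho_0$ be the supremum of those $\delta$ for which (2) is solvable. By Theorem 2 this set contains $0$, and solvability is preserved when $\delta$ decreases. Theorems 1 and 2 give $\rho_0\le\rho\le\alpha\rho_0$.

After linearization, the augmented matrix of (2) is affine in $\delta$, and solvability is determined by the signs of its minors. These are polynomials in $\delta$ of polynomial size. By Cauchy's root bound, the positive roots of the nonzero ones lie in $[2^{-L},2^L]$ for some $L$ polynomial in the input size. So $\rho_0$ is $0$, is $\infty$, or lies in this interval. Testing (2) at $\delta=2^i$ for the integers $|i|\le L+1$ determines $\rho_0$ within a factor $2$. ∎

It remains to check that no other polynomial-time test has a smaller exponent of $s$. As in [14, Theorem 5], we avoid degeneracy by writing constraints as objectives.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. For a non-degenerate basic solution and rational data, it is NP-hard to distinguish $\rho\le2$ from $\rho\ge6s^{1-\varepsilon}$.*

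*Proof.* Take a 3-CNF formula with $N$ variables and at most $N$ clauses, and put $K:=(11N)^{\lceil1/\varepsilon\rceil}$. Introduce variables $t$, $y_i$ and $x_{il}$, where $1\le i\le N$ and $-K\le l\le K$, with the constraints
$$t\ge0,\qquad y_i+t\ge0,\qquad x_{il}+2t\ge0 .$$
The origin is a non-degenerate basic solution. Give the two literals of the $i$-th Boolean variable the values $y_i$ and $-y_i$. The objectives are:

- $t-y_i$ for each $i$;
- $t$ plus the sum of the three literal values, for each clause;
- $\pm\big(x_{il}-y_i+\frac{l}{3K}t\big)$ and $-t+[-1,1]\,x_{il}$ for each pair $i,l$.

Then $s\le11NK\le K^{1+\varepsilon}$, so $s^{1-\varepsilon}\le K$.

Suppose that the formula is satisfiable. Take $t=1$, let $y\in\{\pm1\}^N$ be a satisfying assignment, and put $x_{il}=y_i-l/(3K)$. Since $|x_{il}|\ge\frac23$, this solves (1) for $\delta=2$.

Conversely, suppose that (1) has a solution for some $\delta<6K$. If $t=0$, all variables vanish, which is impossible. So we may take $t=1$. Then $|y_i-l/(3K)|>1/(6K)$ for all $l$, whence $|y_i|>\frac13$. A clause with three negative literal values would make its objective negative. Therefore the signs of $y$ satisfy the formula. An unsatisfiable formula thus has $\rho\ge6K\ge6s^{1-\varepsilon}$. ∎

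Several questions remain. What is the best factor in Theorem 2 for a non-degenerate solution with two or three objectives? Can the logarithm in Corollary 1 be removed? Our proof of Theorem 2 shows only that an unfavourable matrix $C\in\boldsymbol C_{\alpha\delta}$ exists when (2) fails. Can such a matrix be found in polynomial time?

## 6 Conclusion

Necessary efficiency is hard to test exactly, but one linear program confines the undecided cases to a bounded range of interval widths. For non-degenerate basic solutions this range is a factor $O(s)$, whatever the numbers of variables and constraints, and the exponent of $s$ cannot be lowered unless P = NP. For arbitrary feasible points the factor is of order $s+\sqrt\kappa$, up to a logarithm. The gain over the classical condition comes from letting the weights of the objectives vary affinely.

## References

[1] E. Bakaev and A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483, 2026.

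[2] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.

[3] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 2:990–993, 1951.

[4] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.*, 99(2):351–376, 2004.

[5] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.*, 134(2):491–531, 2012.

[6] G. R. Bitran. Linear multiple objective problems with interval coefficients. *Manage. Sci.*, 26:694–706, 1980.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration inequalities.* Oxford University Press, 2013.

[8] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162:73–141, 1989.

[9] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *Proceedings of COLT*, 2021.

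[10] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *Proceedings of STOC*, pages 183–192, 2015.

[11] C. O. Henriques, M. Inuiguchi, M. Luque, and J. R. Figueira. New conditions for testing necessarily/possibly efficiency of non-degenerate basic solutions based on the tolerance approach. *Eur. J. Oper. Res.*, 283(1):341–355, 2020.

[12] M. Hladík. Additive and multiplicative tolerance in multiobjective linear programming. *Oper. Res. Lett.*, 36(3):393–396, 2008.

[13] M. Hladík. Computing the tolerances in multiobjective linear programming. *Optim. Methods Softw.*, 23(5):731–739, 2008.

[14] M. Hladík. On necessary efficient solutions in interval multiobjective linear programming. KAM Series preprint 950, Charles University, Prague, 2009.

[15] M. Hladík. Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optim. Lett.*, 6(5):893–899, 2012.

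[16] M. Hladík and S. Sitarz. Maximal and supremal tolerances in multiobjective linear programming. *Eur. J. Oper. Res.*, 228(1):93–101, 2013.

[17] M. Ida. Necessary efficient test in interval multiobjective linear programming. In *Proceedings of the Eighth International Fuzzy Systems Association World Congress*, pages 500–504, 1999.

[18] M. Inuiguchi and M. Sakawa. Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test. *Fuzzy Sets Syst.*, 78(2):231–241, 1996.

[19] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212, 1978.

[20] C. Oliveira and C. H. Antunes. Multiple objective linear programming models with interval coefficients – an illustrated overview. *Eur. J. Oper. Res.*, 181(3):1434–1463, 2007.

[21] A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. In *Proceedings of APPROX/RANDOM*, 2021.

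[22] S. M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Rev.*, 41(1):102–112, 1999.

[23] S. Sadraddini and R. Tedrake. Linear encodings for polytope containment problems. In *Proceedings of the 58th IEEE Conference on Decision and Control*, 2019.

[24] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108(2):363–369, 1990.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.

[26] T. Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.
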